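# GRAPH-EXCLUDED U-STATISTICS AND MINIMAX HIGH-DIMENSIONAL MEAN TESTS UNDER A NONLINEAR INNOVATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mean tests for high-dimensional time series remove the bias due to dependence by discarding products of nearby observations. We determine how the remaining products should be weighted, and how much information they hold, when a known but otherwise arbitrary graph records which observations may be dependent. Each observation in a sample is the same measurable function of its own standard Gaussian innovation vector. The innovations are jointly Gaussian, independent at non-adjacent vertices and unrestricted at adjacent ones. In this model we construct an unbiased graph-excluded U-statistic (GEU-statistic). For every square-integrable symmetric kernel of order two, its variance is bounded by Hoeffding's formula for independent data, including the degenerate term, with the sample size replaced by the Lovász number of the graph. For two independent samples with diverging Lovász numbers, the resulting mean test attains the minimax separation rate under a fourth-moment condition. It attains the exact minimax constant, for error probabilities below one half, if in addition no covariance eigenvalue dominates and the Hermite expansions of the data have uniformly small tails. The dimension may grow at any rate, and the vertex degrees are unrestricted.

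*Key words and phrases:* Degenerate U-statistics, dependency graph, high dimensionality, Lovász number, minimax separation, two-sample test.

## 1. Introduction

High-dimensional observations are often collected on consecutive days, at neighboring stations, or from units linked in a network. In such studies one may know which pairs of observations can be dependent without knowing how strongly. This is a serious obstacle when comparing two mean vectors, because the dependence biases the squared distance between the sample means, and the bias adds up over the coordinates.

For independent data, Bai and Saranadasa (1996) subtracted an estimate of the bias, and Chen and Qin (2010) removed it by using U-statistics. The power of these tests comes from the formula of Hoeffding (1948),
$$
\frac{4\zeta_1}{n}+\frac{2\zeta_2}{n(n-1)}, \tag{1.1}
$$
for the variance of a U-statistic of order two. Here $\zeta_1$ and $\zeta_2$ are the variances of the linear and degenerate parts of the kernel. Under the null hypothesis only the second term remains. For $p$ uncorrelated standardized coordinates, it allows detection of a squared distance of order $\sqrt p/n$, although the bias is of order $p/n$.

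For time series, Ayyala, Park and Roy (2017) corrected the bias under finite-range Gaussian dependence. Wang and Shao (2020) and Zhang, Chen and Qiu (2025) instead deleted all products within a band of time lags and weighted the others equally. The latter authors also estimated the variance of this band-excluded statistic and derived the power of the test. Wang, Huang and Feng (2026) allowed for latent factors. These methods use the ordering of time, and they leave two basic questions open. Which weights should the retained products receive under a general pattern of dependence? Can a procedure of another kind do better?

Results for general dependency graphs do not settle these questions. The normal approximation of Baldi and Rinott (1989) and the variance estimators of Aronow, Crawford and Zubizarreta (2016) need small degrees. Tsyawo (2026) studied U-statistics under clustering and weak dependence. Averaging over subsets of independent observations, as in Hoeffding (1963) and Janson (2004), certifies a sample size no larger than the independence number of the graph. Wang, Guo and Ramon (2017) went beyond that number for weighted means, in a model that specifies which independent latent variables are shared; see Wang, Pelekis and Ramon (2015) for kernels of higher order. To our knowledge, the worst-case size of the degenerate term in (1.1) has not been determined for general graphs.

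We answer both questions when the observations in a sample are a common, possibly nonlinear, function of jointly Gaussian innovations that are independent at non-adjacent vertices. The answers involve the number $\vartheta$ of Lovász (1979).

1. One set of weights, which depends on the graph alone, gives an unbiased U-statistic whose variance is at most (1.1) with $n=\vartheta$. This holds for every square-integrable symmetric kernel of order two.
2. For the squared distance between two means, the corresponding bound is within the factor $\vartheta/(\vartheta-1)$ of the smallest worst-case variance of any unbiased estimator. Here $\vartheta$ is the smaller of the Lovász numbers of the two samples.
3. As $\vartheta\to\infty$, a fully data-driven test attains the minimax separation rate under a fourth-moment condition. Under further conditions on the eigenvalues and on the Hermite expansion, it attains the exact constant for error probabilities below one half.

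That a weighted mean can achieve variance proportional to $1/\vartheta$ is a restatement of Lovász's duality, and we do not claim it as new. It leaves an unknown bias of order $p/\vartheta$ in the squared distance. Our contribution is to remove this bias exactly while keeping the standard deviation at order $\sqrt p/\vartheta$. Neither the variance bound nor the central limit theorem uses independent blocks. Both apply even to graphs that have no three mutually non-adjacent vertices.

Section 2 describes the model. Section 3 introduces the GEU-statistic, and Section 4 estimates its worst-case variance. Section 5 discusses computation and examples, Section 6 analyzes the power, and Section 7 describes the limits of the results. The proofs are given in the Supplementary Material at the end of the paper.

## 2. Preliminaries

For $i=1,2$, we observe $p$-dimensional vectors $\{X_{i,v}:v\in V_i\}$ with mean $\mu_i$ and positive definite covariance matrix $\Sigma_i$. With $\delta=\mu_1-\mu_2$, the hypotheses are
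$$
H_0:\delta=0\quad\text{vs.}\quad H_1:\delta\ne0. \tag{2.1}
$$
A known graph $G_i$ on $V_i$, which is not complete, joins the observations that may be dependent. We write $u\nsim v$ when $u$ and $v$ are distinct and not adjacent. The index $i$ is dropped when only one sample is involved. The symbols $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\preceq$ denote the operator norm, the Frobenius norm and the positive semidefinite order.

The Lovász number of $G$ is
$$
\vartheta=\max\{\mathbf 1^{\rm T}B\mathbf 1:\ B\succeq0,\ \operatorname{tr}B=1,\ B_{uv}=0\text{ for all adjacent }u,v\}. \tag{2.2}
$$
It lies between the independence number and the smallest number of cliques covering $G$, so $\vartheta\ge2$. By Theorems 3 and 4 of Lovász (1979), there is a symmetric matrix $K$ with
$$
K_{vv}=1,\qquad K_{uv}=0\ \text{ for }u\nsim v,\qquad K\succeq\vartheta^{-1}\mathbf 1\mathbf 1^{\rm T}. \tag{2.3}
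$$
Let $\vartheta_i$ be the Lovász number of $G_i$, and put
$$
\vartheta_0=\min(\vartheta_1,\vartheta_2),\qquad M=\Sigma_1/\vartheta_1+\Sigma_2/\vartheta_2 .
$$
Limits are taken along a sequence of problems in which the graphs, the dimension and the distributions may all change.

**Assumption 1.** $X_{i,v}=f_i(Z_{i,v})$ for a measurable $f_i:\mathbb R^r\to\mathbb R^p$, where $r$ is arbitrary. The innovations $Z_{i,v}$ are jointly Gaussian, and each is $N(0,I_r)$. The vectors $Z_{i,u}$ and $Z_{i,v}$ are independent when $u\nsim v$, and the innovations of the two samples are independent.

This is a nonlinear innovation model, and it does not restrict the marginal law of the data. It contains every Gaussian sample with a common marginal law and zero covariance between non-adjacent observations, whether or not the covariance is separable. It also contains moving functions $g(e_t,\dots,e_{t-b+1})$ of i.i.d. vectors with any law, and two-way arrays $g(a_s,b_t,e_{st})$ built from independent i.i.d. effects. Assumption 1 is all that Theorems 1 and 2 need. The next condition is used for variance estimation.

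**Assumption 2.** There is a constant $\kappa$ such that ${\rm E}\{a^{\rm T}(X_{i,v}-\mu_i)\}^4\le\kappa(a^{\rm T}\Sigma_ia)^2$ for all $a\in\mathbb R^p$ and $i=1,2$.

Let $\Sigma_i^{(k)}$ be the covariance matrix of the component of degree $k$ in the Hermite expansion of $f_i$, so that $\Sigma_i=\sum_{k\ge1}\Sigma_i^{(k)}$. The last two conditions are used only for asymptotic normality and exact constants.

**Assumption 3.** $\|M\|_{\rm op}=o(\|M\|_F)$.

**Assumption 4.** $\lim_{L\to\infty}\limsup\big\|\sum_{k>L}\Sigma_i^{(k)}\big\|_F/\|\Sigma_i\|_F=0$ for $i=1,2$.

Assumption 3 is equivalent to the usual condition $\operatorname{tr}(M^4)=o\{\operatorname{tr}^2(M^2)\}$. Assumptions 2 and 4 hold for Gaussian data. They also hold when $f_i(z)=\mu_i+\Gamma_i(g(z_1),\dots,g(z_r))^{\rm T}$ for a fixed centered $g$ with a finite fourth moment. In that case $\Sigma_i^{(k)}=c_k\Sigma_i$ for a fixed summable sequence $c_k$.

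## 3. GEU-statistic

Let $B$ be a maximizer in (2.2), and set $w_v=B_{vv}$ and $D=\operatorname{diag}(w_v)$. If $w_v=0$, row $v$ of $B$ vanishes and we discard that observation. Define
$$
A=\frac{B-D}{\vartheta-1},\qquad U(h)=\sum_{u,v}A_{uv}\,h(X_u,X_v). \tag{3.1}
$$
Only pairs with $u\nsim v$ receive weight. Lemma 1 shows that the rows of $A$ sum to $w_v$, so the entries sum to one. Some entries may be negative. We call $U(h)$ the GEU-statistic with kernel $h$.

For independent copies $X$ and $X'$ of an observation, let $\zeta_1={\rm Var}[{\rm E}\{h(X,X')\mid X\}]$ and $\zeta_2={\rm Var}\{h(X,X')\}-2\zeta_1$.

**Theorem 1.** *Under Assumption 1, for every symmetric $h$ with ${\rm E}h^2(X,X')<\infty$, we have ${\rm E}U(h)={\rm E}h(X,X')$ and*
$$
{\rm Var}\{U(h)\}\le\frac{4\zeta_1}{\vartheta}+\frac{2\zeta_2}{\vartheta(\vartheta-1)}.
$$

When the graph has $n$ vertices and no edges, $\vartheta=n$ and equality holds. In general, the parts of $U(h)$ attached to two non-adjacent vertices are correlated, because each part involves many other observations. However, their gradients with respect to their own innovations are orthogonal at every sample point. The proof recovers the variance from these gradients, one Hermite degree at a time. A pointwise bound on such gradients also appears in the semigroup proof of the Gaussian Brascamp–Lieb inequality; see Chen, Dafnis and Paouris (2015).

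For the hypotheses (2.1), let $U_i$ be the GEU-statistic of sample $i$ with kernel $x^{\rm T}y$, and let $\bar X_i=\sum_vw_{i,v}X_{i,v}$. We estimate $\|\delta\|^2$ by
$$
T=U_1+U_2-2\bar X_1^{\rm T}\bar X_2, \tag{3.2}
$$
which is unchanged by a common shift of the two samples. Put
$$
\sigma_0^2=\sum_{i=1}^2\frac{2\operatorname{tr}(\Sigma_i^2)}{\vartheta_i(\vartheta_i-1)}+\frac{4\operatorname{tr}(\Sigma_1\Sigma_2)}{\vartheta_1\vartheta_2}.
$$
This is the null variance of Chen and Qin (2010) with sample sizes $\vartheta_1$ and $\vartheta_2$. It satisfies
$$
2\operatorname{tr}(M^2)\le\sigma_0^2\le\frac{\vartheta_0}{\vartheta_0-1}\,2\operatorname{tr}(M^2). \tag{3.3}
$$

Our lower bounds use the following *least favorable model*. With $K_i$ as in (2.3), let
$$
X_{i,v}=W_i+\eta_{i,v},\qquad W_i\sim N(\mu_i,\Sigma_i/\vartheta_i),\qquad {\rm Cov}(\eta_{i,u},\eta_{i,v})=(K_{i,uv}-\vartheta_i^{-1})\Sigma_i . \tag{3.4}
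$$
Here the $\eta_{i,v}$ are centered and jointly Gaussian, and $W_1$, $W_2$, $\{\eta_{1,v}\}$ and $\{\eta_{2,v}\}$ are independent. This model satisfies Assumptions 1, 2 and 4.

**Theorem 2.** *(i) Under Assumption 1, ${\rm E}T=\|\delta\|^2$ and ${\rm Var}(T)\le\sigma_0^2+4\delta^{\rm T}M\delta$.*

*(ii) In model (3.4), every estimator that is unbiased for $\|\delta\|^2$ at all $(\mu_1,\mu_2)$ has variance at least $2\operatorname{tr}(M^2)+4\delta^{\rm T}M\delta$, even if it uses $\Sigma_i$ and $K_i$.*

By (3.3), the two bounds differ by at most the factor $\vartheta_0/(\vartheta_0-1)$. This holds in finite samples, for all graphs, means and covariance matrices. The next theorem gives the limiting distribution.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, with $\vartheta_0\to\infty$ and $\|\delta\|^2=O(\sigma_0)$. If ${\rm Var}(T)/\sigma_0^2\to s^2$, then $s^2\le1$ and*
$$
(T-\|\delta\|^2)/\sigma_0\xrightarrow{d}N(0,s^2).
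$$

Apart from entering $M$, the graphs are restricted only through $\vartheta_0\to\infty$.

## 4. Variance Estimation

The usual unbiased estimator of $\operatorname{tr}(\Sigma_i^2)$ uses four independent observations, which the graph may not provide. We use the other sample for centering instead. Define
$$
g_1(x,y)=\sum_{u,v\in V_2}A_{2,uv}(x-X_{2,u})^{\rm T}(y-X_{2,v})=x^{\rm T}y-(x+y)^{\rm T}\bar X_2+U_2,
$$
and define $g_2$ by exchanging the samples. Let $\hat\tau_i$ be the GEU-statistic of sample $i$ with kernel $g_i^2$, and let $S_i=\sum_vw_{i,v}(X_{i,v}-\bar X_i)(X_{i,v}-\bar X_i)^{\rm T}$. Our estimator is
$$
\hat\sigma^2=\sum_{i=1}^2\frac{2\max(\hat\tau_i,0)}{\vartheta_i(\vartheta_i-1)}+\frac{4\operatorname{tr}(S_1S_2)}{\vartheta_1\vartheta_2}.
$$

**Theorem 4.** *Under Assumptions 1 and 2, for an absolute constant $C$,*
$$
{\rm E}|\hat\sigma^2-\sigma_0^2|\le C\kappa\,\vartheta_0^{-1/2}\,(\sigma_0^2+\|\delta\|^4).
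$$

The relative error does not depend on $p$. The GEU test rejects $H_0$ when
$$
T>z_\alpha\hat\sigma, \tag{4.1}
$$
where $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function.

## 5. Computation and Examples

The program (2.2) does not involve the data, and it can be solved to any accuracy in polynomial time (Grötschel, Lovász and Schrijver, 1988). Given the weights, $T$ and $\hat\sigma$ are computed from the Gram matrix of the pooled sample in $O\{(|V_1|+|V_2|)^2p\}$ operations. No smoothing bandwidth is needed. In the examples below, $n$ is the size of one sample.

**Time series.** Join $s$ and $t$ when $0<|s-t|<b$, where $b<n$. The points $1,b+1,2b+1,\dots$ form an independent set, and equally many cliques cover the graph. Hence $\vartheta=\lceil n/b\rceil$. The band-excluded statistic gives each retained ordered pair the weight $1/\{(n-b)(n-b+1)\}$. Section S2 shows that, under Assumption 1, its variance is at most
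$$
\frac{4\zeta_1}{n/b-1}+\frac{2\zeta_2}{(n/b-1)^2}. \tag{5.1}
$$
Together with the lower bound in Section S3, this justifies the equal weights of Wang and Shao (2020) and Zhang, Chen and Qiu (2025). When $b=o(n)$, their one-sample statistic has asymptotically the smallest worst-case variance among unbiased estimators of $\|\mu\|^2$ in our model.

**Irregular graphs.** Equal weights can fail elsewhere. Take a clique together with $m$ isolated vertices, so that $\vartheta=m+1$, and let all observations in the clique equal $X_0$. As the clique grows, the equally weighted statistic tends to $m^{-1}\sum_{v=1}^mh(X_0,X_v)$. For a degenerate kernel its variance is $\zeta_2/m$, compared with at most $2\zeta_2/\{m(m+1)\}$ for the GEU-statistic.

**Networks.** Let $G$ be $\Delta$-regular with second largest adjacency eigenvalue $\lambda$, and let $J_G$ be the indicator matrix of the pairs $u\nsim v$. The matrix $\{I+J_G/(1+\lambda)\}/n$ is feasible in (2.2), so
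$$
\vartheta\ge1+(n-1-\Delta)/(1+\lambda).
$$
For a large random regular graph of fixed degree, this bound is at least of order $n/\sqrt\Delta$ (Friedman, 2008). The independence number is only $O(n\log\Delta/\Delta)$ (Bollobás, 1981), so selecting independent observations loses a factor that grows with $\Delta$. In the graphs of Alon (1994), the independence number is two while $\vartheta$ is of order $n^{1/3}$.

**Space-time data.** Suppose that two observations can be dependent only if their sites are equal or adjacent in a graph $H$ and their times differ by less than $b$. The Lovász number is multiplicative over strong products (Lovász, 1979). With $m$ time points, we therefore have $\vartheta=\vartheta(H)\lceil m/b\rceil$.

## 6. Power Analysis

We first give the size and power of the test.

**Theorem 5.** *Let $\vartheta_0\to\infty$ and $\alpha\in(0,1/2)$.*

*(i) Under Assumptions 1–4, the null rejection probability of (4.1) has limit superior at most $\alpha$, and it tends to $\alpha$ in model (3.4). If*
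$$
\liminf\frac{\|\delta\|^2}{\{2\operatorname{tr}(M^2)\}^{1/2}}\ge d>z_\alpha,
$$
*then the power has limit inferior at least $\Phi(d-z_\alpha)$.*

*(ii) Under Assumptions 1 and 2 alone, replace $z_\alpha$ in (4.1) by $\alpha^{-1/2}$. The null rejection probability then has limit superior at most $\alpha$, and the power tends to one whenever $\|\delta\|^2/\|M\|_F\to\infty$.*

Part (ii) allows strong factors among the coordinates. The next theorem shows that no test has a better worst-case guarantee.

**Theorem 6.** *Fix $d>0$ and consider model (3.4). Let $\alpha_0$ be the rejection probability at $\mu_1=\mu_2=0$ of an arbitrary test, which may use $\Sigma_i$ and $K_i$.*

*(i) There are means with $\|\delta\|^2=d\{2\operatorname{tr}(M^2)\}^{1/2}$ at which the power is at most $\alpha_0+(e^{d^2}-1)^{1/2}/2$.*

*(ii) If Assumption 3 holds and $\limsup\alpha_0\le\alpha$, such means can be chosen so that the power has limit superior at most $\Phi(d-z_\alpha)$.*

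Theorems 5(ii) and 6(i) identify $\|M\|_F$ as the minimax rate for $\|\delta\|^2$ under Assumptions 1 and 2. Under Assumptions 1–4, with $\vartheta_0\to\infty$ and $\alpha,\beta\in(0,1/2)$, the other two parts give the constant. The smallest squared distance at which asymptotic level $\alpha$ and power $1-\beta$ can be guaranteed is
$$
(z_\alpha+z_\beta)\Big[2\operatorname{tr}\Big\{\Big(\frac{\Sigma_1}{\vartheta_1}+\frac{\Sigma_2}{\vartheta_2}\Big)^2\Big\}\Big]^{1/2}\{1+o(1)\},
$$
and the test (4.1) attains it. The lower bound allows the test to know the whole noise distribution. Ignorance of $f_i$, $\Sigma_i$ and the dependence therefore has no first-order cost in the worst case.

## 7. Discussion

Our optimality statements concern the worst case over the dependence that the graph permits. The test is conservative when the actual dependence is weak. For weakly dependent time series, the test of Zhang, Chen and Qiu (2025) estimates the long-run covariance and can be more powerful. It also allows dependence of infinite range, which we do not treat. The lower bounds need not hold in submodels that omit (3.4).

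Unbiasedness of the GEU-statistic requires only that non-adjacent observations be pairwise independent. We do not know whether the variance bound of Theorem 1 extends to every process that has $G$ as a dependency graph.

## Supplementary Material

### S1. Properties of the weights

Vectors $\{Y_v\}$ in a real inner product space are called *$G$-orthogonal* if $\langle Y_u,Y_v\rangle=0$ whenever $u\nsim v$. Positive numbers $x_v$ are called *Bessel weights* if every $G$-orthogonal family satisfies
$$
\Big\|\sum_vY_v\Big\|^2\le\sum_v\|Y_v\|^2/x_v. \tag{S.1}
$$
Let $P_v$ be orthogonal projections with $P_uP_v=0$ for $u\nsim v$. By (S.1),
$$
\sum_vx_v\|P_va\|^2=\Big\langle a,\sum_vx_vP_va\Big\rangle\le\|a\|\Big(\sum_vx_v\|P_va\|^2\Big)^{1/2},
$$
and hence
$$
\sum_vx_v\|P_va\|^2\le\|a\|^2. \tag{S.2}
$$

**Lemma 1.** *The weights in (3.1) have the following properties.*

*(i) $A\mathbf 1=w$ and $-D\preceq A\preceq D$.*

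*(ii) The numbers $x_v=\vartheta w_v$ are Bessel weights.*

*(iii) Every $G$-orthogonal family satisfies*
$$
\sum_uw_u^{-1}\Big\|\sum_vA_{uv}Y_v\Big\|^2\le(\vartheta-1)^{-1}\sum_vw_v\|Y_v\|^2 .
$$

Parts (i) and (ii) are standard consequences of Lovász (1979). We prove them for completeness.

*Proof.* If $y^{\rm T}Dy=1$, the matrix $(y_uy_vB_{uv})$ is feasible in (2.2), so $y^{\rm T}By\le\vartheta$. Thus $0\preceq B\preceq\vartheta D$. Since $\mathbf 1^{\rm T}(\vartheta D-B)\mathbf 1=0$, we get $B\mathbf 1=\vartheta w$. Together with $\vartheta\ge2$, these facts give (i).

Let $\Gamma$ be the Gram matrix of a $G$-orthogonal family. For $u\ne v$, either $B_{uv}$ or $\Gamma_{uv}$ vanishes, so $\operatorname{tr}(B\Gamma)=\operatorname{tr}(D\Gamma)$. The inequality $(y^{\rm T}B\mathbf 1)^2\le(y^{\rm T}By)(\mathbf 1^{\rm T}B\mathbf 1)$ shows that $\vartheta ww^{\rm T}\preceq B$. Therefore
$$
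\Big\|\sum_vw_vY_v\Big\|^2\le\vartheta^{-1}\operatorname{tr}(B\Gamma)=\vartheta^{-1}\sum_vw_v\|Y_v\|^2. \tag{S.3}
$$
Replacing $Y_v$ by $Y_v/w_v$ gives (ii).

Finally, $0\preceq B\preceq\vartheta D$ implies $BD^{-1}B\preceq\vartheta B$. Hence
$$
(\vartheta-1)^2AD^{-1}A=BD^{-1}B-2B+D\preceq(\vartheta-2)B+D .
$$
Taking the trace against $\Gamma$ gives (iii). ∎

Applying (S.3) to centered random variables shows that every square-integrable vector function $\psi$ satisfies
$$
{\rm Cov}\Big\{\sum_vw_v\psi(Z_v)\Big\}\preceq\vartheta^{-1}{\rm Cov}\{\psi(Z_v)\}. \tag{S.4}
$$

### S2. Proofs of Theorem 1 and (5.1)

**Lemma 2.** *Let Assumption 1 hold, and let $x_v$ be Bessel weights. Let $A$ be any symmetric matrix with row sums $\bar A_u$ and with $A_{uv}=0$ unless $u\nsim v$. Suppose that $\sum_ux_u^{-1}\|\sum_vA_{uv}Y_v\|^2\le\rho$ for all $G$-orthogonal unit vectors $Y_v$. Then, for $h$ as in Theorem 1,*
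$$
{\rm Var}\Big\{\sum_{u,v}A_{uv}h(X_u,X_v)\Big\}\le4\zeta_1\sum_u\bar A_u^2/x_u+2\rho\,\zeta_2 .
$$

*Proof.* Composing $h$ with $f$ does not change $\zeta_1$ or $\zeta_2$, so we may take $X_v=Z_v$. Write $Z_v=Q_v^{\rm T}\xi$, where $\xi$ is a standard Gaussian vector, $Q_v^{\rm T}Q_v=I_r$, and $Q_u^{\rm T}Q_v=0$ for $u\nsim v$.

Expand $h=\sum_{k,l\ge0}h_{kl}$ in $L^2$, where $h_{kl}$ has Hermite degree $k$ in its first argument and $l$ in its second. Symmetry gives $h_{kl}(z,z')=h_{lk}(z',z)$, and
$$
\zeta_1=\sum_{k\ge1}\|h_{k0}\|^2,\qquad\zeta_2=\sum_{k,l\ge1}\|h_{kl}\|^2 .
$$
When $u\nsim v$, the matrix $(Q_u,Q_v)$ has orthonormal columns. Therefore
$$
H_m=\sum_{u,v}A_{uv}\sum_{k+l=m}h_{kl}(Z_u,Z_v)
$$
has Hermite degree exactly $m$ in $\xi$. The required variance is $\sum_{m\ge1}{\rm E}H_m^2$, and ${\rm E}\|\nabla H_m\|^2=m\,{\rm E}H_m^2$.

Let $\nabla_1$ denote the gradient in the first argument. By the symmetry of $A$ and $h$,
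$$
\nabla H_m=2\sum_uQ_uR_u,\qquad R_u=\sum_{k=1}^m\sum_vA_{uv}\nabla_1h_{k,m-k}(Z_u,Z_v).
$$
For each value of $\xi$, the vectors $Q_uR_u$ are $G$-orthogonal. Thus (S.1) gives
$$
m\,{\rm E}H_m^2\le4\sum_ux_u^{-1}{\rm E}\|R_u\|^2. \tag{S.5}
$$

The vector $R_u$ involves only $Z_u$ and the collection $\{Z_v:v\nsim u\}$, which is independent of $Z_u$. Its law is therefore unchanged if $Z_u$ is replaced by a standard Gaussian vector $Z_0$ independent of $\xi$. Put $Y_v^{(k)}=\nabla_1h_{k,m-k}(Z_0,Z_v)$, which does not depend on $u$. It has Hermite degree $k-1$ in $Z_0$, so terms with different $k$ are orthogonal. Hence
$$
{\rm E}\|R_u\|^2=\sum_{k=1}^m{\rm E}\Big\|\sum_vA_{uv}Y_v^{(k)}\Big\|^2,\qquad{\rm E}\|Y_v^{(k)}\|^2=k\|h_{k,m-k}\|^2 .
$$

For $k=m$, the vector $Y_v^{(k)}$ does not depend on $v$, and the corresponding term equals $\bar A_u^2\,m\|h_{m0}\|^2$. For $k<m$, the $Y_v^{(k)}$ are centered given $Z_0$, and they are conditionally independent at non-adjacent vertices. They thus form a $G$-orthogonal family in $L^2$ with a common norm. Substituting in (S.5) gives
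$$
{\rm E}H_m^2\le4\|h_{m0}\|^2\sum_u\frac{\bar A_u^2}{x_u}+4\rho\sum_{k=1}^{m-1}\frac km\|h_{k,m-k}\|^2 .
$$
Since $\|h_{k,m-k}\|=\|h_{m-k,k}\|$, the factor $k/m$ may be replaced by $1/2$. Summing over $m$ proves the lemma. ∎

*Proof of Theorem 1.* Unbiasedness holds because the weights sum to one and every weighted pair is independent. By Lemma 1, we may apply Lemma 2 with $x_u=\vartheta w_u$, $\bar A_u=w_u$ and $\rho=1/\{\vartheta(\vartheta-1)\}$. ∎

*Proof of (5.1).* Each residue class modulo $b$ is an independent set. The Cauchy–Schwarz inequality over the $b$ classes shows that $x_v=1/b$ are Bessel weights. For the equal weights, $\bar A_u\le1/(n-b+1)$, so $\sum_u\bar A_u^2/x_u\le b/(n-b)$. By (S.1), we may take $\rho=b^2\sum_{u,v}A_{uv}^2\le b^2/(n-b)^2$. Now apply Lemma 2. ∎

### S3. Proof of Theorem 2

Let $\varepsilon_{i,v}=X_{i,v}-\mu_i$ and $\bar\varepsilon_i=\bar X_i-\mu_i$, and let $U_i^0$ be $U_i$ computed from the $\varepsilon_{i,v}$. Since $A_i\mathbf 1=w_i$,
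$$
T-\|\delta\|^2=(U_1^0+2\delta^{\rm T}\bar\varepsilon_1)+(U_2^0-2\delta^{\rm T}\bar\varepsilon_2)-2\bar\varepsilon_1^{\rm T}\bar\varepsilon_2. \tag{S.6}
$$
The first two terms are centered and independent. The third has mean zero given either sample, so the three terms are uncorrelated.

The first two are GEU-statistics with kernels $e^{\rm T}e'\pm\delta^{\rm T}(e+e')$, for which $\zeta_1=\delta^{\rm T}\Sigma_i\delta$ and $\zeta_2=\operatorname{tr}(\Sigma_i^2)$. By (S.4), the variance of the third is
$$
4\operatorname{tr}\{{\rm Cov}(\bar\varepsilon_1){\rm Cov}(\bar\varepsilon_2)\}\le4\operatorname{tr}(\Sigma_1\Sigma_2)/(\vartheta_1\vartheta_2).
$$
Theorem 1 now gives (i).

In model (3.4), the law of the $\eta_{i,v}$ does not depend on the means. Conditioning an unbiased estimator on $(W_1,W_2)$ therefore gives an unbiased function of $(W_1,W_2)$ with no larger variance. By completeness of the Gaussian location family, this function equals $\|W_1-W_2\|^2-\operatorname{tr}M$ almost everywhere. Since $W_1-W_2\sim N(\delta,M)$, its variance is $2\operatorname{tr}(M^2)+4\delta^{\rm T}M\delta$. This proves (ii). ∎

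For one sample, the same argument gives the lower bound $4\mu^{\rm T}\Sigma\mu/\vartheta+2\operatorname{tr}(\Sigma^2)/\vartheta^2$ for unbiased estimators of $\|\mu\|^2$. This is the bound used in Section 5.

### S4. Proof of Theorem 3

By (S.4), the term $2\delta^{\rm T}(\bar\varepsilon_1-\bar\varepsilon_2)$ in (S.6) has variance at most $4\|\delta\|^2\|M\|_{\rm op}=o(\sigma_0^2)$. It therefore suffices to study
$$
T_0=\sum_{i,j=1}^2(-1)^{i+j}\sum_{u\in V_i,\,v\in V_j}A^{ij}_{uv}\,\varepsilon_{i,u}^{\rm T}\varepsilon_{j,v},
$$
where $A^{ii}=A_i$ and $A^{ij}=w_iw_j^{\rm T}$ for $i\ne j$. Theorem 2 gives $s^2\le1$. By Lemma 1 and (S.3), all four matrices satisfy
$$
\|D_i^{-1/2}A^{ij}D_j^{-1/2}\|_{\rm op}\le1,\qquad
\sum_u\frac1{w_{i,u}}\Big\|\sum_vA^{ij}_{uv}Y_v\Big\|^2\le\frac2{\vartheta_j}\sum_vw_{j,v}\|Y_v\|^2 \tag{S.7}
$$
for every $G_j$-orthogonal family $\{Y_v\}$.

Let $I_m$ denote the multiple Wiener integral of order $m$. We use the following theorem of Nualart and Peccati (2005) and Peccati and Tudor (2005); see also Nourdin and Peccati (2012, Theorems 5.2.7 and 6.2.3). For each $m$ in a fixed finite set of integers $m\ge2$, let $t_m$ be a sequence of symmetric tensors of order $m$. Suppose that $m!\|t_m\|^2\to s_m^2$ and that the contractions satisfy $\|t_m\otimes_qt_m\|\to0$ for $1\le q<m$. Then $\sum_mI_m(t_m)\xrightarrow{d}N(0,\sum_ms_m^2)$.

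*Step 1: truncation.* Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'$ contains the Hermite degrees $1,\dots,L$. Let $\Sigma_i'$ and $\Sigma_i''$ be the corresponding covariance matrices, and let $\gamma_L=\max_i\|\Sigma_i''\|_F/\|\Sigma_i\|_F$. Let $T_L$ be $T_0$ computed from $\varepsilon'$.

Within sample $i$, the difference between the two kernels is a function of the innovations with $\zeta_1=0$ and
$$
\zeta_2=\|\Sigma_i\|_F^2-\|\Sigma_i'\|_F^2\le2\gamma_L\|\Sigma_i\|_F^2 .
$$
Theorem 1 applies to this difference. The cross products differ by $(\bar\varepsilon_1'')^{\rm T}\bar\varepsilon_2+(\bar\varepsilon_1')^{\rm T}\bar\varepsilon_2''$. By (S.4), each of these two terms has second moment at most $\gamma_L\|\Sigma_1\|_F\|\Sigma_2\|_F/(\vartheta_1\vartheta_2)\le\gamma_L\sigma_0^2$. Hence, for an absolute constant $C$,
$$
{\rm E}(T_0-T_L)^2\le C\gamma_L\sigma_0^2. \tag{S.8}
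$$

*Step 2: tensor representation.* Represent the innovations of both samples as $Q_v^{\rm T}\xi$ with a single $\xi$. Fix $i,j$ and $1\le k,l\le L$. For $u\in V_i$, write the degree-$k$ component of $\varepsilon_{i,u}$ as $(k!)^{-1/2}I_k(\Xi_u)$. The $p$ columns of $\Xi_u$ are symmetric tensors in $(\operatorname{range}Q_u)^{\otimes k}$, and $\Xi_u^{\rm T}\Xi_u=\Sigma_i^{(k)}$. Define $\Psi_v$ in the same way for $v\in V_j$ and degree $l$.

Every weighted pair has orthogonal ranges, so no contractions arise in the product formula. Thus $T_L$ is a linear combination, with fixed coefficients, of $4L^2$ integrals $I_{k+l}(F)$, where
$$
F=\sum_uF_u,\qquad F_u=\Xi_u\Big(\sum_vA^{ij}_{uv}\Psi_v\Big)^{\rm T}.
$$
Here $F$ is viewed as a tensor of order $k+l$.

Let $x_u=\vartheta_iw_{i,u}$. The matrices $Y_v=\Psi_v(\Sigma_i^{(k)})^{1/2}$ are $G_j$-orthogonal and have squared Frobenius norms at most $\operatorname{tr}(\Sigma_i\Sigma_j)$. Moreover, $\|F_u\|_F=\|\sum_vA^{ij}_{uv}Y_v\|_F$. By (S.7),
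$$
\sum_u\|F_u\|_F^2/x_u\le2\operatorname{tr}(\Sigma_i\Sigma_j)/(\vartheta_i\vartheta_j)\le\sigma_0^2. \tag{S.9}
$$

For $\mathcal S\subseteq V_i$, group the sum $\sum_{u\in\mathcal S}F_u$ by $v$ instead. The resulting terms $(\sum_{u\in\mathcal S}A^{ij}_{uv}\Xi_u)\Psi_v^{\rm T}$ are $G_j$-orthogonal. Apply Lemma 1(ii), and then (S.7) for $A^{ji}$ with $Y_u=1\{u\in\mathcal S\}\,\Xi_u(\Sigma_j^{(l)})^{1/2}$. This gives
$$
\Big\|\sum_{u\in\mathcal S}F_u\Big\|_F^2\le\sigma_0^2\sum_{u\in\mathcal S}w_{i,u}. \tag{S.10}
$$
In particular, $\|F\|_F\le\sigma_0$.

*Step 3: flattenings.* A flattening of $F$ is the matrix obtained by dividing its $k+l$ factors into a nonempty row group and a nonempty column group. We show that every flattening has operator norm $o(\sigma_0)$. Let $a$ and $b$ be unit vectors.

First suppose that the two groups are the first $k$ and the last $l$ factors. By (S.7),
$$
|a^{\rm T}Fb|^2\le\sum_uw_{i,u}\|\Xi_u^{\rm T}a\|^2\sum_vw_{j,v}\|\Psi_v^{\rm T}b\|^2 .
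$$
Apply (S.2) to the projections onto the ranges of the $\Xi_u$, and likewise of the $\Psi_v$. The right side is then at most $\|\Sigma_i\|_{\rm op}\|\Sigma_j\|_{\rm op}/(\vartheta_i\vartheta_j)\le\|M\|_{\rm op}^2=o(\sigma_0^2)$.

In every other flattening, either the first $k$ factors or the last $l$ factors meet both groups. By symmetry, suppose the former. Let $P_u$ act as $Q_uQ_u^{\rm T}$ on a fixed one of these factors in the row group, and let $P_u'$ do the same in the column group. Then $F_u=P_uF_uP_u'$ in this flattening.

Put $\epsilon=\vartheta_i^{-1/4}$ and $\mathcal S=\{u:\|F_u\|_F>\epsilon\sigma_0x_u\}$. By (S.2) and the Cauchy–Schwarz inequality,
$$
\sum_{u\notin\mathcal S}|a^{\rm T}F_ub|\le\epsilon\sigma_0\sum_ux_u\|P_ua\|\,\|P_u'b\|\le\epsilon\sigma_0 .
$$
By (S.9), $\sum_{u\in\mathcal S}x_u\le\epsilon^{-2}$, so $\sum_{u\in\mathcal S}w_{i,u}\le\epsilon^2$. Then (S.10) bounds the contribution of $\mathcal S$ by $\epsilon\sigma_0$. The operator norm is thus at most $2\vartheta_0^{-1/4}\sigma_0$.

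*Step 4: conclusion.* Let $t_m$ be the symmetric kernel of order $m$ of $T_L/\sigma_0$. Symmetrization averages over permutations of the factors. By Steps 2 and 3, $\|t_m\|$ is therefore bounded and all flattenings of $t_m$ have vanishing operator norm. The norm $\|t_m\otimes_qt_m\|$ is at most $\|t_m\|$ times the operator norm of a flattening, so all the required contractions vanish.

From any subsequence, extract a further one along which $\|t_m\|$ converges for every $L$ and $m$. Along it, $T_L/\sigma_0$ converges to a centered normal law whose variance is $\lim{\rm Var}(T_L)/\sigma_0^2$. Letting $L\to\infty$ and using (S.8) with Assumption 4 gives $T_0/\sigma_0\xrightarrow{d}N(0,s^2)$. The limit does not depend on the subsequence. ∎

### S5. Proof of Theorem 4

Put $R=\sigma_0^2+\|\delta\|^4$, and note that $\delta^{\rm T}M\delta\le\|\delta\|^2\sigma_0\le R$. Let $e$ and $e'$ be independent centered observations from populations $i$ and $j$. Assumption 2 and Minkowski's inequality, applied in an eigenbasis of $\Sigma_j$, give
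$$
{\rm E}(e^{\rm T}e')^4\le\kappa\,{\rm E}(e^{\rm T}\Sigma_je)^2\le\kappa^2\operatorname{tr}^2(\Sigma_i\Sigma_j). \tag{S.11}
$$

*The within-sample terms.* Condition on the second sample. Then
$$
g_1(\mu_1+e,\mu_1+e')=e^{\rm T}e'+\nu^{\rm T}(e+e')+c,
$$
where $\nu=\delta-\bar\varepsilon_2$ and $c=\sum_{u,v}A_{2,uv}(\mu_1-X_{2,u})^{\rm T}(\mu_1-X_{2,v})$. The conditional mean of $\hat\tau_1$ is
$$
q=\operatorname{tr}(\Sigma_1^2)+2\nu^{\rm T}\Sigma_1\nu+c^2 .
$$
By (S.11) and Minkowski's inequality, the conditional fourth moment of $g_1$ is at most $16\kappa^2q^2$. The bound in Theorem 1 is at most $2{\rm Var}\{h(X,X')\}/\vartheta$. Hence the conditional variance of $\hat\tau_1$ is at most $32\kappa^2q^2/\vartheta_1$.

By (S.4) and Theorem 1,
$$
{\rm E}(\nu^{\rm T}\Sigma_1\nu)\le\delta^{\rm T}\Sigma_1\delta+\frac{\operatorname{tr}(\Sigma_1\Sigma_2)}{\vartheta_2}\le2\vartheta_1R,\qquad
{\rm E}c^2\le\|\delta\|^4+4\delta^{\rm T}M\delta+\sigma_0^2\le5R .
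$$
It follows that
$$
{\rm E}|\hat\tau_1-\operatorname{tr}(\Sigma_1^2)|\le C\kappa\{\vartheta_1^{-1/2}\operatorname{tr}(\Sigma_1^2)+\vartheta_1R\}.
$$
After division by $\vartheta_1(\vartheta_1-1)$, this is at most $C\kappa\vartheta_1^{-1/2}R$. Taking the positive part of $\hat\tau_1$ cannot increase the error. The same argument applies to $\hat\tau_2$.

*The cross term.* Let $S_i^0=\sum_vw_{i,v}\varepsilon_{i,v}\varepsilon_{i,v}^{\rm T}=S_i+\bar\varepsilon_i\bar\varepsilon_i^{\rm T}$. Then
$$
0\le\operatorname{tr}(S_1^0S_2^0)-\operatorname{tr}(S_1S_2)\le\bar\varepsilon_1^{\rm T}S_2^0\bar\varepsilon_1+\bar\varepsilon_2^{\rm T}S_1^0\bar\varepsilon_2 .
$$
By (S.4), the right side has mean at most $2\operatorname{tr}(\Sigma_1\Sigma_2)/\vartheta_0$.

The variable $\operatorname{tr}(S_1^0S_2^0)=\sum_{u,v}w_{1,u}w_{2,v}(\varepsilon_{1,u}^{\rm T}\varepsilon_{2,v})^2$ has mean $\operatorname{tr}(\Sigma_1\Sigma_2)$. Decompose its variance by conditioning on the second sample, and apply (S.4), Jensen's inequality and (S.11) to both parts. The variance is at most $2\kappa^2\operatorname{tr}^2(\Sigma_1\Sigma_2)/\vartheta_0$. Hence
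$$
{\rm E}|\operatorname{tr}(S_1S_2)-\operatorname{tr}(\Sigma_1\Sigma_2)|\le C\kappa\vartheta_0^{-1/2}\operatorname{tr}(\Sigma_1\Sigma_2).
$$
Adding the three errors proves the theorem. ∎

### S6. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* By (3.3), $\sigma_0^2/\{2\operatorname{tr}(M^2)\}\to1$. Pass to a subsequence along which $\|\delta\|^2/\sigma_0\to d'\in[0,\infty]$.

If $d'=\infty$, Theorem 2 gives $T/\|\delta\|^2\to1$ and Theorem 4 gives $\hat\sigma/\|\delta\|^2\to0$, both in probability. The power of either test then tends to one.

If $d'<\infty$, Theorem 4 gives $\hat\sigma/\sigma_0\to1$ in probability. Chebyshev's inequality then gives the size bound in (ii).

For (i), extract a further subsequence along which ${\rm Var}(T)/\sigma_0^2\to s^2$. By Theorem 3, $T/\sigma_0\xrightarrow{d}N(d',s^2)$ with $0\le s\le1$. For $d'\ne z_\alpha$, the rejection probability tends to $\Phi\{(d'-z_\alpha)/s\}$, read as $0$ or $1$ when $s=0$. This limit is at most $\alpha$ for $d'=0$, and at least $\Phi(d-z_\alpha)$ for $d'\ge d$. In model (3.4), Theorem 2(ii) applied to $T$ forces $s=1$. ∎

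*Proof of Theorem 6.* We use a random-sign prior, as in Ingster and Suslina (2003). In model (3.4), every test is a randomized test based on $(W_1,W_2)$. For a given $\delta$, take
$$
\mu_1=\vartheta_1^{-1}\Sigma_1M^{-1}\delta,\qquad\mu_2=-\vartheta_2^{-1}\Sigma_2M^{-1}\delta .
$$
The log-likelihood ratio against zero means is $\delta^{\rm T}M^{-1}(W_1-W_2)-\delta^{\rm T}M^{-1}\delta/2$.

Let $M$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. Draw $\delta=t\sum_j\pm\lambda_je_j$ with independent uniform signs, where $t^2=\sqrt2\,d/\|M\|_F$. Every such $\delta$ has the required norm. With $a_j^2=t^2\lambda_j$, we have $\sum_ja_j^4=2d^2$. The averaged likelihood ratio is
$$
\Lambda=\prod_je^{-a_j^2/2}\cosh(a_jy_j),
$$
where the $y_j$ are independent $N(0,1)$ variables under the null hypothesis. Thus ${\rm E}\Lambda^2=\prod_j\cosh(a_j^2)\le e^{d^2}$. The average power exceeds $\alpha_0$ by at most ${\rm E}|\Lambda-1|/2\le(e^{d^2}-1)^{1/2}/2$. Some choice of signs has power no larger than the average, which proves (i).

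Under Assumption 3, $\max_ja_j\to0$. The expansion $\log\cosh x=x^2/2-x^4/12+O(x^6)$ holds uniformly in $x$, so under the null hypothesis
$$
\log\Lambda=\frac12\sum_ja_j^2(y_j^2-1)-\frac{d^2}2+o_P(1)\xrightarrow{d}N(-d^2/2,\,d^2).
$$
By Le Cam's third lemma, the limit under the mixture is $N(d^2/2,d^2)$. The Neyman–Pearson lemma then bounds the limit superior of the average power by $\Phi(d-z_\alpha)$. This proves (ii). ∎
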